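# A Parallel Hybrid Bregman Subgradient Extragradient Method for Systems of Pseudomonotone Equilibrium and Fixed Point Problems with Boundary Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid Bregman extragradient methods are analysed under the assumption that the feasible set lies in the interior of the domain of the kernel. For the Kullback–Leibler distance, this excludes every solution with a zero coordinate. We remove this assumption for systems of pseudomonotone equilibrium problems and Bregman relatively nonexpansive mappings. We need only one common solution at which the kernel is finite, and a constraint qualification on the feasible set. The kernel must be sequentially consistent, with a single-valued subdifferential and weakly compact sublevel sets after every linear perturbation. It need not be uniformly differentiable, its domain may have empty interior, and the space need not be reflexive. The bifunctions are weakly upper semicontinuous in the first variable, convex and continuous in the second, and either of Lipschitz type or with subgradients bounded on bounded sets. Our method occasionally performs a long run of steps on each problem, and it converges in norm to the Bregman projection of the starting point onto the solution set. For the entropy, any unbounded sequence of run lengths suffices. Bounded run lengths can fail for two monotone affine problems, even if all half-spaces are retained.

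**Keywords:** pseudomonotone; equilibrium problem; fixed point problem; Bregman distance; boundary solution; spurious stationary point

**MSC:** 47J25; 49J40; 65K15; 90C33

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $g$ be a bifunction. The Equilibrium Problem (EP) asks for $p\in C$ such that
$$g(p,y)\ge 0\qquad\forall y\in C. \tag{1}$$
Its solution set is denoted by $EP(g)$. Variational inequalities, saddle point problems and Nash equilibria all take this form [2]. We consider bifunctions $g_1,\dots,g_N$ together with mappings $T_1,\dots,T_M$, whose fixed point sets $F_j$ may include boundary points in a sense made precise below. The problem is:
$$\text{find } p\in\Big(\bigcap_{i=1}^N EP(g_i)\Big)\cap\Big(\bigcap_{j=1}^M F_j\Big). \tag{2}$$

Hieu et al. [3] solved (2) in Hilbert spaces by combining parallel extragradient steps with the hybrid projection of Haugazeau [4]. Eskandani et al. [5] passed to reflexive spaces and to the Bregman distance $D_f$ of a kernel $f$. Bokodisa, Jolaoso and Aphane [1] then proposed the following scheme, which we write in the form used in their proofs:
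$$\begin{cases}
y_n^i=\operatorname{argmin}\{\lambda_n g_i(x_n,y)+D_f(y,x_n):y\in C\},\\
z_n^i=\operatorname{argmin}\{\lambda_n g_i(y_n^i,y)+D_f(y,x_n):y\in H_n^i\},\\
u_n^j=\nabla f^*\big(\alpha_n\nabla f(\bar z_n)+(1-\alpha_n)\nabla f(T_j\bar z_n)\big),\\
C_n=\{z:D_f(z,\bar u_n)\le D_f(z,x_n)\},\\
Q_n=\{z:\langle\nabla f(x_0)-\nabla f(x_n),z-x_n\rangle\le0\},\\
x_{n+1}=\operatorname{Proj}^f_{C_n\cap Q_n}(x_0).
\end{cases}\tag{3}$$
Here $H_n^i\supset C$ is a half-space, the stepsize $\lambda_n$ is self-adaptive, and $\bar z_n$, $\bar u_n$ maximize $D_f(x_n,\cdot)$ among the $z_n^i$ and the $u_n^j$. Their Theorem 1 asserts strong convergence when $E$ is reflexive, $f$ is finite and uniformly Fréchet differentiable, and the $g_i$ are of Lipschitz type.

Line searches can replace the Lipschitz-type condition [6,7]. In 2026, Uba [8] treated countable systems of monotone problems by resolvents and shrinking projections. He assumes $C\subset\operatorname{int}\operatorname{dom}f$, so his entropy examples use a truncated simplex. The best approximation methods of Bauschke and Combettes [9] and of Combettes and Nguyen [10] require the target set to meet $\operatorname{int}\operatorname{dom}f$. These interiority assumptions fail in basic cases. For instance, Example 1 of [1] is computed with the Kullback–Leibler distance, and its only solution is the boundary point $0$.

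The boundary causes real difficulties. Bolte and Pauwels [11] showed that mirror descent may fail to converge for a Legendre kernel on a square. Pauwels [12] proved that, for continuous Legendre kernels on compact domains, the classical boundary conditions force the domain to be a polytope. Chen, Li and So [13] showed that Bregman steps stall near *spurious stationary points*, so a small step does not certify an approximate solution. The recent positive results of Orabona [14] and of Chen and So [15] concern the entropy on finite-dimensional polyhedra, and a single saddle point or minimization problem.

In this paper we solve (2) with no interiority assumption on the solutions. Under the assumptions of Section 2, Theorem 1 gives norm convergence to the Bregman projection of $x_0$ whenever some solution lies in $\operatorname{dom}f$, which is necessary for that projection to exist. Example 1 shows that (3) can converge to a non-solution in this setting.

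The idea is to test the current point by a long run of steps instead of a single step. The hybrid projection forces all runs to stay near the current point. A sufficiently long run, however, can stay only near a true solution.

Several ingredients are borrowed. The half-space in the second subproblem is due to Censor, Gibali and Reich [16]. The summed inequality along a run is the mirror-prox estimate of Nemirovski [17]. The tolerance in the stepsize test follows Nesterov [18], and the mixing in Theorem 2 is the fixed-share device of Herbster and Warmuth [19].

## 2. Preliminaries

Let $f:E\to(-\infty,+\infty]$ be proper, convex and lower semicontinuous. Put $U=\{x:\partial f(x)\neq\emptyset\}$ and $X=\overline{\operatorname{dom}f}$. We assume:

- **F1.** For each $x\in U$, the set $\partial f(x)$ has a single element, written $\nabla f(x)$.
- **F2.** For each $\xi\in E^*$, the sublevel sets of $f-\xi$ are weakly compact.

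For $u\in\operatorname{dom}f$ and $v\in U$, the Bregman distance is
$$D(u,v)=D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle .$$
We also assume sequential consistency:

- **F3.** If $\{u_n\}\subset\operatorname{dom}f$ is bounded, $v_n\in U$ and $D(u_n,v_n)\to0$, then $\|u_n-v_n\|\to0$.

These conditions hold for every strongly convex Legendre function on $\mathbb R^d$, whatever the shape of its domain. Since they are invariant under translation, $E$ may also be a closed affine subspace of a Banach space.

For $u\in\operatorname{dom}f$ and $v,w\in U$ we have the three point identity
$$D(u,v)+D(v,w)-D(u,w)=\langle\nabla f(w)-\nabla f(v),u-v\rangle. \tag{4}$$
In particular, $u\mapsto D(u,v)-D(u,w)$ extends by (4) to a continuous affine function on $E$. We use this extension when defining half-spaces, and we count $E$ itself as a half-space. A minimizer of $D(\cdot,x_0)$ over a set $S$ is denoted by $\operatorname{Proj}_S^f(x_0)$.

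We use the Moreau–Rockafellar theorem [20]: if one of two proper convex functions is finite and continuous at a point of the domain of the other, then the subdifferential of their sum is the sum of their subdifferentials.

Let $\iota_S$ and $N_S$ denote the indicator function and the normal cone of $S$. A closed convex set $S$ meeting $\operatorname{dom}f$ is called *admissible* if $\partial(f+\iota_S)=\partial f+N_S$. By the theorem just quoted, $S$ is admissible if $\operatorname{int}S$ meets $\operatorname{dom}f$.

**Lemma 1.** *Let $S$ be admissible, $v\in U$, and $h:E\to\mathbb R$ convex and continuous. Then $h+D(\cdot,v)$ has a unique minimizer $z$ over $S$. Moreover, $z\in U$ and $\nabla f(v)-\nabla f(z)-a\in N_S(z)$ for some $a\in\partial h(z)$.*

**Proof.** The function $h$ has a continuous affine minorant, so a minimizer $z$ exists by (F2) and weak lower semicontinuity. The sum rule and admissibility give $z\in U$ and the inclusion. By (4), the inclusion implies
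$$h(u)+D(u,v)\ge h(z)+D(z,v)+D(u,z)\qquad\forall u\in S\cap\operatorname{dom}f .$$
Uniqueness now follows from (F3). ∎

**Lemma 2.** *If $y\in U$ and $q\in E^*$, then the interior of $H=\{u:\langle q,u-y\rangle\le0\}$ meets $\operatorname{dom}f$. In particular, $H$ is admissible.*

**Proof.** This is clear for $q=0$. If it failed for some $q\ne0$, then $\langle q,u-y\rangle\ge0$ on $\operatorname{dom}f$. Hence $\nabla f(y)-q\in\partial f(y)$, contrary to (F1). ∎

**Lemma 3.** *For each bounded $B\subset U$ and $\delta>0$, there is $\eta>0$ such that $D(u,v)\ge\eta\|u-v\|$ whenever $v\in B$, $u\in\operatorname{dom}f$ and $\|u-v\|\ge\delta$.*

**Proof.** Let $u'$ be the point of $[v,u]$ at distance $\delta$ from $v$. By (F3), $D(u',v)\ge\delta\eta$ for some $\eta>0$ depending only on $B$ and $\delta$. By convexity, $D(u',v)\le\delta D(u,v)/\|u-v\|$. ∎

Let $\nu$ be a finite measure. By the *entropy* we mean $f(x)=\int(x\log x-x+1)\,d\nu$ on the positive cone of $L^1(\nu)$, or its restriction to the affine subspace $\int x\,d\nu=1$. Counting measure gives the orthant and the simplex. The next facts are classical (cf. [21]).

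**Lemma 4.** *The entropy satisfies (F1)–(F3), with $U=\{x\in\operatorname{dom}f:\log x\in L^\infty\}$ and $D(u,v)=\int(u\log(u/v)-u+v)\,d\nu$. Moreover, $D(u,\cdot)$ is convex and*
$$\|u-v\|_1^2\le\big(\tfrac23\|u\|_1+\tfrac43\|v\|_1\big)D(u,v). \tag{5}$$

**Proof.** For $\xi\in L^\infty$, the unique minimizer of $f-\xi$ is $e^\xi$, or $e^\xi/\int e^\xi$ in the restricted case. This gives (F1) and the formulas, since constants act trivially on the affine subspace. The sublevel sets of $f-\xi$ are closed, convex, bounded and uniformly integrable, so (F2) follows from the Dunford–Pettis theorem.

Inequality (5) follows from $3(t-1)^2\le(2t+4)(t\log t-t+1)$ and the Cauchy–Schwarz inequality. It implies (F3) because $\|v\|_1\le\|u\|_1+\|u-v\|_1$. Finally, the integrand of $D(u,v)$ is convex in $v$. ∎

**Definition 1.** Let $T:U\to U$. A point $p\in\operatorname{dom}f$ is a *stable asymptotic fixed point* of $T$ if, for every $u\in\operatorname{dom}f$, there is a sequence $\{v_n\}\subset U$ with
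$$v_n\rightharpoonup p,\qquad \|v_n-Tv_n\|\to0,\qquad \limsup_{n\to\infty}\big(D(u,v_n)-D(u,Tv_n)\big)\le0 .$$
The set of these points is denoted by $\tilde F(T)$. Without the last requirement, one obtains the usual set $\hat F(T)\supset\tilde F(T)$ of asymptotic fixed points in $\operatorname{dom}f$.

**Definition 2.** A mapping $T:U\to U$ is *Bregman relatively nonexpansive with respect to* $F\subset\operatorname{dom}f$ if $\tilde F(T)\subset F$ and $D(p,Tv)\le D(p,v)$ for all $p\in F$ and $v\in U$.

The mappings of [1] satisfy this definition with $F=F(T)=\hat F(T)$, where $F(T)$ is the fixed point set. Definition 2 also allows spurious fixed points on the boundary; see Example 3.

On the feasible set we assume:

- **C1.** $C$ is admissible, and $C\cap\operatorname{dom}f$ is dense in $C$.

This holds if $C=X$, and also if $C\subset X$ and $C$ meets $\operatorname{int}\operatorname{dom}f$. It does not restrict the position of the solutions in $C$.

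For $g:X\times E\to\mathbb R$, put $\Delta(x,y,z)=g(x,z)-g(x,y)-g(y,z)$. Each bifunction is assumed to satisfy:

- **A1.** For $x,y\in C$, $g(x,y)\ge0$ implies $g(y,x)\le0$.
- **A2.** At least one of the following holds:
  - (a) there is $c>0$ with $\Delta(x,y,z)\le c\,(D(y,x)+D(z,y))$ for all $x,y,z\in U$;
  - (b) for each bounded $B\subset E$, the functions $g(x,\cdot)$, $x\in B\cap X$, have a common Lipschitz constant on $B$.
- **A3.** $g(x,x)=0$ for $x\in X$.
- **A4.** $g(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$ for each $y\in C$.
- **A5.** $g(x,\cdot)$ is convex and continuous on $E$ for each $x\in X$.

**Remark 1.** The hypotheses of [1, Theorem 1] imply ours when they are read as the proof there uses them. Coercivity must mean $f(x)/\|x\|\to\infty$, since otherwise the subproblems need not be solvable. Total convexity is used in the form (F3). Conditions (A2), (A3) and (A5) are needed outside $C$, because the iterates leave $C$. Continuity of $g(\cdot,y)$ is applied to weakly convergent sequences; Corollary 2 below covers mere norm continuity.

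## 3. Results

Throughout this section, (F1)–(F3) and (C1) hold, $N\ge1$ and $M\ge0$. Each $g_i$ satisfies (A1)–(A5), and each $T_j$ is Bregman relatively nonexpansive with respect to a set $F_j$. We assume that
$$\mathrm{Sol}=\operatorname{dom}f\cap\bigcap_{i=1}^N EP(g_i)\cap\bigcap_{j=1}^M F_j\neq\emptyset .$$

---

**Algorithm 1.** Parallel hybrid method with runs.

**Step 0.** Choose $x_0\in U$, $\mu\in(0,1)$ and $\bar\lambda>0$. Give each $g_i$ the stepsize $\bar\lambda$, and set $n=0$.

**Step 1.** Choose a point $w_n\in U$, a tolerance $\varepsilon_n>0$ and a run length $\Lambda_n\ge0$. Put $\tau_n=\varepsilon_n/(\Lambda_n+\bar\lambda)$.

**Step 2.** For each $g=g_i$ in parallel, perform the following *run*, starting from $v_0=w_n$ and $s_0=0$. Given $v_k$ and the current stepsize $\lambda$ of $g_i$, compute
$$\begin{aligned}
y&=\operatorname{argmin}\{\lambda g(v_k,u)+D(u,v_k):u\in C\},\\
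z&=\operatorname{argmin}\{\lambda g(y,u)+D(u,v_k):u\in H\}.
\end{aligned}\tag{6}$$
Here $H=\{u:\langle q,u-y\rangle\le0\}$, where $a\in\partial g(v_k,\cdot)(y)$ is chosen so that $q=\nabla f(v_k)-\nabla f(y)-\lambda a\in N_C(y)$. Put $r=D(y,v_k)+D(z,y)$. Halve $\lambda$ and recompute as long as the test
$$\lambda\,\Delta(v_k,y,z)\le\mu r+\lambda\tau_n \tag{7}$$
fails. Then set
$$\lambda_k=\lambda,\qquad y_k=y,\qquad v_{k+1}=z,\qquad s_{k+1}=s_k+(1-\mu)r .$$
End the run if $\lambda_0+\dots+\lambda_k\ge\Lambda_n$ or $\|v_{k+1}-w_n\|>1$.

**Step 3.** For each $T_j$ in parallel, perform the run $v_0=w_n$, $v_{k+1}=T_jv_k$, $s_{k+1}=0$, with $\max\{1,\lceil\Lambda_n\rceil\}$ steps.

**Step 4.** Among the pairs $(v_k,s_k)$, $k\ge1$, of all the runs, choose a pair $(\bar v_n,\bar s_n)$ maximizing $\|v_k-w_n\|^2+s_k$. Call the maximum $\rho_n$.

**Step 5.** Construct the half-spaces
$$\begin{aligned}
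C_n&=\{u\in E:D(u,\bar v_n)-D(u,w_n)+\bar s_n\le2\varepsilon_n\},\\
Q_n&=\{u\in E:\langle\nabla f(x_0)-\nabla f(x_n),u-x_n\rangle\le0\}.
\end{aligned}$$
Set $x_{n+1}=\operatorname{Proj}^f_{C_n\cap Q_n}(x_0)$, increase $n$, and return to Step 1.

---

We first compare Algorithm 1 with (3).

(i) If $\Lambda_n=0$, each run has one step. Long runs are needed only on an infinite set of iterations, which may be arbitrarily sparse.

(ii) No constant of the problem is required. Under (A2)(a), the stepsize is halved only finitely often in the whole computation.

(iii) The final projection is still onto two half-spaces. The slack in $C_n$ keeps $x_{n+1}$ in $U$ even if no solution lies in $U$.

(iv) The mappings are iterated separately from the bifunctions, and the weights $\alpha_n$ are not needed.

**Lemma 5.** *In a run for $g=g_i$, every $u\in C\cap\operatorname{dom}f$ satisfies*
$$D(u,v_k)+s_k\le D(u,w_n)+\sum_{l<k}\lambda_l\,g(y_l,u)+\varepsilon_n. \tag{8}$$
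*In every run, for a bifunction or a mapping,*
$$D(p,v_k)+s_k\le D(p,w_n)+\varepsilon_n\qquad\forall p\in\mathrm{Sol}. \tag{9}$$

**Proof.** By Lemmas 1 and 2, the points $y,z$ in (6) exist and lie in $U$, and $a$ can be chosen as required. Write $v=v_k$. Since $z\in H$,
$$\langle\nabla f(v)-\nabla f(y),z-y\rangle\le\lambda\langle a,z-y\rangle\le\lambda\big(g(v,z)-g(v,y)\big).$$
Since $u\in C\subset H$, Lemma 1 gives
$$\langle\nabla f(v)-\nabla f(z),u-z\rangle\le\lambda\big(g(y,u)-g(y,z)\big).$$
Adding these inequalities and using (4), we obtain
$$D(u,z)+r\le D(u,v)+\lambda g(y,u)+\lambda\Delta(v,y,z). \tag{10}$$
Now insert (7) and sum over the steps. The stepsizes of a run add up to at most $\Lambda_n+\bar\lambda$, which proves (8).

For $p\in\mathrm{Sol}$, (A1) gives $g(y_l,p)\le0$, so (9) follows from (8). In a run for $T_j$, (9) follows from Definition 2. ∎

**Lemma 6.** *Every run ends after finitely many steps. Under (A2)(a), all stepsizes are at least $\min\{\bar\lambda,\mu/(2c)\}$.*

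**Proof.** Fix a run for $g$ and a point $p\in\mathrm{Sol}$. Each step starts at a point of
$$B=\{v\in U:\|v-w_n\|\le1,\ D(p,v)\le D(p,w_n)+\varepsilon_n\}.$$
It suffices to find $\lambda_*>0$ such that (7) holds for all $v\in B$ and $\lambda\le\lambda_*$, since the stepsizes of the run are then bounded away from zero. Under (A2)(a), take $\lambda_*=\mu/c$. This also proves the second assertion.

Assume (A2)(b). By (A3) and convexity, for each bounded $B'\subset X$ there is $L$ such that $g(x,u)\ge-L\|u-x\|$ for all $x\in B'$ and $u\in E$. Comparing $y$ with $p$ in the first program of (6) gives
$$D(y,v)\le D(p,v)+\lambda g(v,p)+\lambda L\|y-v\| .$$
The terms $D(p,v)$ and $g(v,p)$ are bounded on $B$. By Lemma 3 with $\delta=1$, both $y$ and $D(y,v)$ are therefore bounded, uniformly for $v\in B$ and small $\lambda$.

Comparing $z$ with $y\in H$ in the second program gives
$$D(z,v)\le D(y,v)+\lambda L'\|z-y\|$$
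for a constant $L'$. By Lemma 3 again, $z$ is uniformly bounded for small $\lambda$. Hence (A2)(b) and (A3) yield $\Delta(v,y,z)\le L''\|z-y\|$ for a constant $L''>0$.

If $\|z-y\|\le\tau_n/L''$, then (7) holds. Otherwise, Lemma 3 gives $r\ge D(z,y)\ge\eta\|z-y\|$ with a uniform $\eta>0$, and (7) holds for $\lambda\le\mu\eta/L''$. ∎

**Lemma 7.** *The sequence $\{x_n\}$ is well defined, lies in $U$, and is contained in a weakly compact set. With $d_n=D(x_n,x_0)$,*
$$D(x_{n+1},x_n)\le d_{n+1}-d_n,\qquad D(p,x_n)\le D(p,x_0)-d_n\quad\forall p\in\mathrm{Sol}. \tag{11}$$
*In particular, $d_n$ increases to a finite limit $d_\infty$, and $\|x_{n+1}-x_n\|\to0$.*

**Proof.** Suppose that $x_n\in U$ and $\mathrm{Sol}\subset Q_n$, as is true for $n=0$. By (9), $\mathrm{Sol}\subset\operatorname{int}C_n$.

Take $p\in\mathrm{Sol}$ and, by Lemma 2, a point $p'\in\operatorname{dom}f\cap\operatorname{int}Q_n$. For small $t>0$, the point $(1-t)p+tp'$ lies in $\operatorname{dom}f\cap\operatorname{int}(C_n\cap Q_n)$. Thus $C_n\cap Q_n$ is admissible. Lemma 1 with $h=0$ shows that $x_{n+1}$ exists, that $x_{n+1}\in U$, and that $C_n\cap Q_n\subset Q_{n+1}$. This completes the induction.

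By (4), every $u\in Q_n\cap\operatorname{dom}f$ satisfies $D(u,x_n)\le D(u,x_0)-d_n$. Taking $u=x_{n+1}$ and $u=p$ gives (11). The remaining claims follow from (F2) and (F3). ∎

The parameters are subject to two conditions, imposed only as $n\to\infty$ in some infinite set $\mathcal N\subset\mathbb N$:

- **S1.** $\varepsilon_n\to0$, and there are numbers $\theta_n\to0$ with $D(u,w_n)\le D(u,x_n)+\theta_nD(u,x_0)$ for all $u\in\operatorname{dom}f$.
- **S2.** $\Lambda_n\to\infty$, and $D(u,w_n)/\Lambda_n\to0$ for each $u\in\operatorname{dom}f$.

**Lemma 8.** *Assume (S1). Then $\rho_n\to0$ along $\mathcal N$. Moreover, along $\mathcal N$, the largest distance from $x_n$ to a point $v_k$ or $y_k$ of a run of iteration $n$ tends to zero.*

**Proof.** All limits are taken along $\mathcal N$. Since $x_{n+1}\in C_n$,
$$D(x_{n+1},\bar v_n)+\bar s_n\le e_n:=D(x_{n+1},w_n)+2\varepsilon_n. \tag{12}$$
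By (S1) and Lemma 7,
$$e_n\le D(x_{n+1},x_n)+\theta_nd_{n+1}+2\varepsilon_n\to0 .$$
Hence $\bar s_n\to0$, and (F3) gives $\|x_{n+1}-w_n\|\to0$ and $\|x_{n+1}-\bar v_n\|\to0$. Therefore $\rho_n\to0$ and $\|w_n-x_n\|\to0$.

By the choice in Step 4, every run satisfies $\|v_k-w_n\|^2\le\rho_n$. Every run for a bifunction also satisfies $(1-\mu)D(v_{k+1},y_k)\le\rho_n$. Applying (F3) to the step with the largest value of $\|v_{k+1}-y_k\|$ shows that this value tends to zero. ∎

We can now prove the main result.

**Theorem 1.** *Let $E$ be a real Banach space, and assume (F1)–(F3) and (C1). Let $g_1,\dots,g_N$ satisfy (A1)–(A5), let each $T_j$ be Bregman relatively nonexpansive with respect to $F_j$, and suppose that $\mathrm{Sol}\ne\emptyset$. If (S1) and (S2) hold, then $x^*=\operatorname{Proj}^f_{\mathrm{Sol}}(x_0)$ exists and is unique, and Algorithm 1 satisfies*
$$D(x^*,x_n)\to0\qquad\text{and}\qquad\|x_n-x^*\|\to0 .$$
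*For every such kernel, (S1) and (S2) hold if $w_n=x_n$ and, along some infinite set of indices,*
$$\varepsilon_n\to0,\qquad \frac{1+\|\nabla f(x_n)\|}{\Lambda_n}\to0. \tag{13}$$

**Proof.** By Lemma 7 and the Eberlein–Šmulian theorem, we may shrink $\mathcal N$ so that $x_n\rightharpoonup x^*$ along $\mathcal N$. Weak lower semicontinuity gives $x^*\in\operatorname{dom}f$ and $D(x^*,x_0)\le d_\infty$.

By Lemma 8, any points $v_k$ or $y_k$, chosen one from each iteration $n\in\mathcal N$, converge weakly to $x^*$. In particular, $x^*\in C$. Moreover, $\rho_n\le1$ for large $n\in\mathcal N$, so every run for a bifunction then has $\sum_l\lambda_l\ge\Lambda_n$.

We first show that $x^*\in EP(g_i)$. Fix $u\in C\cap\operatorname{dom}f$. The left side of (8) is nonnegative, so for large $n\in\mathcal N$ the run for $g_i$ contains a point $y^{(n)}=y_l$ with
$$g_i(y^{(n)},u)\ge-\frac{D(u,w_n)+\varepsilon_n}{\Lambda_n}. \tag{14}$$
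The right side tends to zero by (S2), and $y^{(n)}\rightharpoonup x^*$. Hence $g_i(x^*,u)\ge0$ by (A4). By (C1) and (A5), this extends to all $u\in C$.

Next we show that $x^*\in F_j$. Fix $u\in\operatorname{dom}f$. The run for $T_j$ has at least $\Lambda_n$ steps, and the differences $D(u,v_k)-D(u,T_jv_k)$ along it add up to at most $D(u,w_n)$. It therefore contains a point $v^{(n)}$ with
$$D(u,v^{(n)})-D(u,T_jv^{(n)})\le\frac{D(u,w_n)}{\Lambda_n}\to0 .$$
Also $v^{(n)}\rightharpoonup x^*$ and $\|v^{(n)}-T_jv^{(n)}\|\le2\sqrt{\rho_n}\to0$. Thus $x^*\in\tilde F(T_j)\subset F_j$.

We have shown that $x^*\in\mathrm{Sol}$. By (11),
$$D(x^*,x_0)\le d_\infty\le D(p,x_0)\qquad\forall p\in\mathrm{Sol}.$$
So $x^*$ minimizes $D(\cdot,x_0)$ over $\mathrm{Sol}$, with minimum value $d_\infty$. For any minimizer $p$, (11) gives $D(p,x_n)\le d_\infty-d_n\to0$ along the whole sequence. By (F3), $x_n\to p$. This proves both convergence and uniqueness.

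Finally, let $w_n=x_n$ and assume (13). Then (S1) holds with $\theta_n=0$. The sequence $\{x_n\}$ is bounded, and $f$ is bounded below on bounded sets. Hence $D(u,x_n)\le c_u(1+\|\nabla f(x_n)\|)$ for a constant $c_u$, which gives (S2). ∎

Condition (13) involves only computed quantities. For example, it holds with $\varepsilon_n=1/(n+1)$ and $\Lambda_n=n(1+\|\nabla f(x_n)\|)$ on any infinite set of iterations. For the entropy, the run lengths can be fixed in advance and may grow arbitrarily slowly.

**Theorem 2.** *Let $f$ be the entropy, and let $C$, $g_i$, $T_j$ and $\mathrm{Sol}$ be as in Theorem 1. Take $w_n=(1-\theta_n)x_n+\theta_nx_0$ with $\theta_n\in(0,1]$. Suppose that, along an infinite set of indices,*
$$\varepsilon_n\to0,\qquad\theta_n\to0,\qquad\log(1/\theta_n)/\Lambda_n\to0 .$$
*Then $x_n\to\operatorname{Proj}^f_{\mathrm{Sol}}(x_0)$ in $L^1$. In particular, this holds for every unbounded sequence $\{\Lambda_n\}$ if $\theta_n=\varepsilon_n=1/(2+\Lambda_n)$.*

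**Proof.** By Lemma 4, $w_n\in U$, and convexity of $D(u,\cdot)$ gives (S1). Since $w_n\ge\theta_nx_0$,
$$D(u,w_n)\le D(u,x_0)+\|u\|_1\log(1/\theta_n)+\|w_n\|_1 .$$
The sequence $\{w_n\}$ is bounded, so (S2) holds and Theorem 1 applies. ∎

In the setting of [1], runs of one step are enough.

**Corollary 1.** *Let the data be as in Theorem 1. Suppose also that $U=E$, that $\nabla f$ is uniformly continuous on bounded sets, and that each $g_i$ satisfies (A2)(a). Then the conclusion of Theorem 1 holds with $w_n=x_n$, $\Lambda_n=0$ and $\varepsilon_n\to0$.*

**Proof.** Condition (S1) holds. By Lemma 8, (4) and the uniform continuity of $\nabla f$, we have $D(u,w_n)-D(u,v_1)\to0$ in each run, for each fixed $u$. By (8) and the lower bound on the stepsizes in Lemma 6, $\liminf_n g_i(y_0,u)\ge0$ for $u\in C$. The proof of Theorem 1 now applies with $y^{(n)}=y_0$ and $v^{(n)}=w_n$. ∎

Keeping all the half-spaces $C_n$, as in the shrinking projection method [22,23], removes the weak topology from the hypotheses on $g_i$ and $T_j$.

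**Corollary 2.** *Replace the projection in Step 5 by $x_{n+1}=\operatorname{Proj}^f_{C_0\cap\dots\cap C_n}(x_0)$. Then Theorems 1 and 2 remain true with norm convergence in place of weak convergence in (A4) and in Definition 1.*

**Proof.** The interior of $C_0\cap\dots\cap C_n$ contains $\mathrm{Sol}$, so this set is admissible. By Lemma 1, it is contained in $Q_{n+1}$. Hence (11) holds, and moreover $D(x_m,x_n)\le d_m-d_n$ for all $m\ge n$. By (F3), $\{x_n\}$ is a Cauchy sequence. All weak limits in the proof of Theorem 1 are therefore norm limits. ∎

**Remark 2.** The proof of Theorem 1 treats one problem at a time. It therefore also covers countable families, if iteration $n$ uses the first $n+1$ members of each family.

For Lipschitz variational inequalities on the simplex, the total cost is polynomial in the accuracy and polylogarithmic in the dimension.

**Theorem 3.** *Let $f$ be the entropy on the simplex $C\subset\mathbb R^d$, let $x_0$ be its barycenter, and let $M=0$. Let $g_i(x,y)=\langle A_ix,y-x\rangle$ be pseudomonotone with a common solution, and suppose that $\|A_ix\|_\infty\le1$ and $\|A_ix-A_iy\|_\infty\le\|x-y\|_1$ on $C$. In Theorem 2, take $\mu=\bar\lambda=\frac12$, $\theta_n=\varepsilon_n=1/(n+1)$ and $\Lambda_n=\sqrt{n+1}$. Then, for every integer $m\ge1$, some $n\in[m,2m)$ satisfies*
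$$\max_i\max_{u\in C}\,\langle A_iw_n,w_n-u\rangle\le\frac{36\sqrt{1+\log d}+1+\log(2dm)}{\sqrt m}.$$
*The first $2m$ iterations use $O(m^{3/2})$ steps per bifunction.*

**Proof.** By (5), $\Delta(v,y,z)=\langle A_iv-A_iy,z-y\rangle\le r$. So the stepsize stays equal to $\frac12$, which gives the step count.

Since $d_n\le\log d$, (11) provides $n\in[m,2m)$ with $D(x_{n+1},x_n)\le(\log d)/m$. For this $n$, we have $e_n\le2(1+\log d)/m$. By (5) and (12),
$$\rho_n\le4D(x_{n+1},\bar v_n)+4D(x_{n+1},w_n)+\bar s_n\le8e_n\le16(1+\log d)/m .$$
The quantity to be estimated is at most $2$, so the claim is clear if $\rho_n>1$.

If $\rho_n\le1$, then (14) holds. Each step has $r\le2\rho_n$, so (5) gives $\|y_l-w_n\|_1\le3\sqrt{\rho_n}$. Moreover, $|g_i(y_l,u)-g_i(w_n,u)|\le3\|y_l-w_n\|_1$ and $D(u,w_n)\le\log(2dm)$. Therefore
$$-g_i(w_n,u)\le9\sqrt{\rho_n}+\frac{1+\log(2dm)}{\sqrt m},$$
which proves the estimate. ∎

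## 4. Examples

The first example shows that the unboundedness of $\{\Lambda_n\}$ in Theorem 2 cannot be dropped.

**Example 1.** Let $f$ be the entropy on the simplex $C\subset\mathbb R^4$, and let $M=0$ and $\bar\lambda=1$. Fix $\mu\in(0,1)$ and an integer $K\ge1$, and put $\gamma=\min\{\mu,1-\mu\}/(5K)$. Define $g_i(x,y)=\langle A_ix,y-x\rangle$, where
$$A_1x=(0,0,8,8),\qquad A_2x=\gamma\,(x_3,\,-x_3,\,x_2-x_1,\,1).$$
Here and in the next formula, subscripts on $x$ denote coordinates. Both operators are affine and monotone, all our assumptions on the data hold, and
$$\mathrm{Sol}=\{x\in C:x_3=x_4=0,\ x_1\le x_2\}.$$
Put
$$x(t)=\Big(\tfrac{3(1-t)}4,\ \tfrac{1-t}4,\ \tfrac t{10},\ \tfrac{9t}{10}\Big),\qquad\Gamma=\{x(t):0<t\le\tfrac12\},$$
and start at $x(\frac12)$. Every point of $\Gamma$ has $\ell^1$-distance at least $\frac14$ from $\mathrm{Sol}$.

**Proposition 1.** *In Example 1, all iterates remain in $\Gamma$ for each of the following methods:*

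*(a) Algorithm 1 with $\Lambda_n\le K$, any $\varepsilon_n>0$ and any $w_n\in[x_n,x_0]$;*

*(b) the same algorithm, when Step 5 imposes the half-spaces of all pairs $(v_k,s_k)$ from all runs performed so far;*

*(c) the method (3) of [1], with initial stepsize $1$ and $T_1$ the identity.*

**Proof.** Write $\pi(u)=u_3+u_4$. Call a half-space *good* if its intersection with $C$ is $\{u\in C:\pi(u)\le\beta\}$ for some $\beta>0$. The Bregman projection of $x(\frac12)$ onto such a set is $x(\min\{\beta,\frac12\})\in\Gamma$.

Suppose that $x_n\in\Gamma$. Then $Q_n$ is good and $w_n=x(t)\in\Gamma$; in case (c), put $w_n=x_n$. We have $\Delta=0$ for $g_1$, and $\Delta\le\gamma r\le\mu r$ for $g_2$ by (5). Hence all stepsizes equal $1$, in (c) as well, and each run has at most $K$ steps.

A step for $g_1$ multiplies the last two coordinates by $e^{-8}$ and renormalizes. This run therefore moves along $\Gamma$, and all its half-spaces are good. Its first point is $v_1=x(t')$ with $t'\le t/10$, and for $u\in C$,
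$$D(u,v_1)-D(u,w_n)=8\pi(u)+\log(1-t+te^{-8})\ge8\pi(u)-2t. \tag{15}$$
Keeping only the last two coordinates in $D$, we also obtain
$$D(v_1,w_n)\ge t'\log\frac{t'}t-t'+t\ge\frac t2,\qquad D(w_n,v_1)\ge t\log\frac t{t'}-t+t'\ge t. \tag{16}$$

Now consider the run for $g_2$. The entries of $A_2$ lie in $[-\gamma,\gamma]$ on $C$. So the coordinates of each point $y=y_l$ differ from those of $w_n$ by a factor of at most $e^{2\gamma K}\le2$. Its third and fourth coordinates thus satisfy $y_4-y_3\ge t/4$. For $u\in C$,
$$g_2(y,u)=\gamma\big(y_3(u_1-u_2)+(y_2-y_1)u_3+u_4-y_4\big)\le\gamma\big(\pi(u)-t/4\big).$$
Summing (10), we find that the pairs of this run satisfy
$$D(u,v_k)-D(u,w_n)+s_k\le k\gamma\big(\pi(u)-t/4\big). \tag{17}$$

(a) By (5) and (17) with $u=w_n$, the pairs of $g_2$ satisfy
$$\|v_k-w_n\|_1^2+s_k\le2K\gamma t<(1-\mu)t/2 .$$
By (16), the first pair of $g_1$ has $s_1\ge(1-\mu)t/2$. So Step 4 selects a pair of $g_1$, and $C_n$ is good.

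(b) Let $u\in C$ lie in the half-space of the first pair of $g_1$. By (15), $\pi(u)\le(t+\varepsilon_n)/4$. The right side of (17) is then at most $2\varepsilon_n$. Thus every half-space of $g_2$ is redundant, and the remaining ones are good.

(c) By (17), the step for $g_2$ has $D(w_n,v_1)\le\gamma t<t$. By (16), the method selects the step for $g_1$, and $C_n$ is good by (15).

In each case $x_{n+1}\in\Gamma$. ∎

In (c), the parameters $t$ of the iterates are nonincreasing, so the method converges to a non-solution. This does not contradict [1, Theorem 1], which excludes the entropy. It shows that the theorem cannot be extended to this kernel without changing the method.

**Example 2.** Let $\nu$ be a probability measure, let $f$ be the entropy on the set $C$ of probability densities in $L^1(\nu)$, and let $x_0=1$. For bounded measurable antisymmetric payoffs $\kappa_1,\dots,\kappa_N$, put
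$$g_i(x,y)=\iint\kappa_i(s,s')\,y(s)\,x(s')\,d\nu(s)\,d\nu(s').$$
Each $g_i$ is monotone, is weakly continuous in each variable, and satisfies (A2)(b). The set $EP(g_i)$ consists of the optimal densities of a symmetric zero-sum game.

If the games have a common optimal density of finite entropy, Theorem 2 gives convergence in total variation to the common optimal density of maximal entropy. For nonatomic $\nu$, the space is not reflexive and $\operatorname{dom}f$ has empty interior.

**Example 3.** Let $f$ be the entropy on $\mathbb R^d_+$. Let $A=(a_{lk})$ be a positive matrix with unit column sums, and let $b$ be a positive vector. The EM mapping of emission tomography [24] is
$$(Tv)_k=v_kR_k(v),\qquad R_k(v)=\sum_l\frac{a_{lk}b_l}{(Av)_l}.$$
Let $F$ be the set of minimizers of $\varphi(v)=\sum_l\big((Av)_l-b_l\log(Av)_l\big)$ on $\mathbb R^d_+$. These are the points $p\ne0$ with $R_k(p)\le1$ and $p_k(R_k(p)-1)=0$ for all $k$.

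The set $\hat F(T)$ contains the point of mass $\sum_lb_l$ on each coordinate axis, whether or not it belongs to $F$. Nevertheless, $T$ satisfies Definition 2 with respect to $F$. Indeed,
$$D(u,v)-D(u,Tv)=\sum_ku_k\log R_k(v)+\sum_kv_k-\sum_lb_l. \tag{18}$$
For $u=p\in F$ and $p_k>0$, apply Jensen's inequality to $\log R_k(v)$ with the weights $a_{lk}b_l/(Ap)_l$. This gives the known bound $D(p,v)-D(p,Tv)\ge\varphi(v)-\varphi(p)\ge0$.

If $p\in\tilde F(T)$, then $\sum_kp_k=\sum_lb_l$ and $p_k(R_k(p)-1)=0$. Taking for $u$ the $k$-th unit vector in (18) gives $R_k(p)\le1$. Hence $\tilde F(T)\subset F$, and Theorem 2 applies to systems containing such mappings.

## 5. Conclusions

We have extended the strong convergence theorem of [1] to systems whose solutions may all lie on the boundary of the domain of the kernel. Reflexivity and uniform differentiability are no longer required, and bounded subgradients may replace the Lipschitz-type condition. The price is an occasional long run, and Proposition 1 shows that bounded runs do not suffice.

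Some solution must still lie in $\operatorname{dom}f$, so boundary solutions for barrier kernels such as Burg's entropy are not covered. All subproblems are assumed to be solved exactly, and we do not claim that the bound of Theorem 3 is optimal.

## References

1. Bokodisa, A.T.; Jolaoso, L.O.; Aphane, M. A parallel hybrid Bregman subgradient extragradient method for a system of pseudomonotone equilibrium and fixed point problems. *Symmetry* **2021**, *13*, 216.
2. Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* **1994**, *63*, 123–145.
3. Hieu, D.V.; Muu, L.D.; Anh, P.K. Parallel hybrid extragradient methods for pseudomonotone equilibrium problems and nonexpansive mappings. *Numer. Algorithms* **2016**, *73*, 197–217.
4. Haugazeau, Y. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thesis, Université de Paris, 1968.
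5. Eskandani, G.Z.; Raeisi, M.; Rassias, T.M. A hybrid extragradient method for solving pseudomonotone equilibrium problems using Bregman distance. *J. Fixed Point Theory Appl.* **2018**, *20*, 132.
6. Jouymandi, Z.; Moradlou, F. Extragradient and linesearch algorithms for solving equilibrium problems and fixed point problems in Banach spaces. arXiv:1606.01615.
7. Deng, L.; Hu, R.; Fang, Y. A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022.
8. Uba, M.O. Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints. arXiv:2608.04427.
9. Bauschke, H.H.; Combettes, P.L. Construction of best Bregman approximations in reflexive Banach spaces. *Proc. Amer. Math. Soc.* **2003**, *131*, 3757–3766.
10. Combettes, P.L.; Nguyen, Q.V. Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn–Tucker set. arXiv:1505.00362.
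11. Bolte, J.; Pauwels, E. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999.
12. Pauwels, E. On the nature of Bregman functions. arXiv:2302.02689.
13. Chen, H.; Li, J.; So, A.M.-C. Spurious stationarity and hardness results for Bregman proximal-type algorithms. arXiv:2404.08073.
14. Orabona, F. Last-iterate convergence of optimistic multiplicative weight update. arXiv:2606.11773.
15. Chen, H.; So, A.M.-C. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035.
16. Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **2011**, *148*, 318–335.
17. Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* **2004**, *15*, 229–251.
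18. Nesterov, Y. Universal gradient methods for convex optimization problems. *Math. Program.* **2015**, *152*, 381–404.
19. Herbster, M.; Warmuth, M.K. Tracking the best expert. *Mach. Learn.* **1998**, *32*, 151–178.
20. Zălinescu, C. *Convex Analysis in General Vector Spaces*; World Scientific: Singapore, 2002.
21. Borwein, J.M.; Lewis, A.S. Convergence of best entropy estimates. *SIAM J. Optim.* **1991**, *1*, 191–205.
22. Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2008**, *341*, 276–286.
23. Bauschke, H.H.; Chen, J.; Wang, X. A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings. arXiv:1309.6402.
24. Vardi, Y.; Shepp, L.A.; Kaufman, L. A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.* **1985**, *80*, 8–20.
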